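# The Price of Concave Costs in Lattice Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Every normalized lattice submodular function is a monotone DR-submodular revenue $g$ minus a separable concave cost $c$. Optimal guarantees for maximizing $g-c$ are known when the cost is linear. We treat arbitrary concave costs over arbitrary discrete polymatroids. When a single unit has little effect on marginal revenues, we determine the best polynomial-time guarantee for every concave cost. Against a feasible point $\mathbf x$, it is $\int_0^1[e^{u-1}g(\mathbf x)-c(u\mathbf x)/u]_+\,du$. For general $g$, a deterministic algorithm comes within a factor $2/e$ of this value, and the factor tends to one as the profit margin shrinks. For costs proportional to $\sum_i x_i^\alpha$, this algorithm earns $(g(\mathbf x)-c(\mathbf x))^2/((4-2\alpha)g(\mathbf x))$ up to an arbitrarily small error, and improving the constant $4-2\alpha$ is NP-hard.

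## 1. Introduction

When an experiment or a supplier can be used several times, the first use is often the most expensive. The resulting objective is a revenue with diminishing returns (DR) minus a concave cost. It is submodular on the integer lattice, but it need not be DR-submodular, monotone or nonnegative.

Monotone DR-submodular functions admit a $(1-1/e)$-approximation over polymatroids (Soma and Yoshida, 2018; Ene and Nguyen, 2016). Without the DR property, constant factors are known for a box (Niazadeh et al., 2018) and for one budget constraint (Soma et al., 2014; Feldman and Karbasi, 2020). Sahin et al. (2020) took up general discrete polymatroids, with experimental design under a concave cost as their application. They round the Generalized Multilinear Extension (GME) and bound the loss by $\lambda(nk^2/4+n)$. Here $n$ is the dimension, $k$ is the number of levels and $\lambda$ measures the violation of DR. This loss can exceed the optimum.

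For *linear* costs and a matroid constraint, the answer is known. Sviridenko et al. (2017) obtain $(1-1/e)g-c$, and the method of Feldman (2021) gives $(1-e^{-s})g-sc$ for each $s\in[0,1]$. This curve is optimal (Bodek and Feldman, 2022). For $g/e\le c\le g$, the best choice of $s$ yields

$$\psi(g,c)=g-c-c\ln(g/c),$$

the bound of Jin et al. (2021) for the unconstrained problem. Mitra et al. (2021) add a concave function to $g$, which corresponds to convex costs.

We ask how much profit can be guaranteed when the cost is *concave*. Our results are as follows.

- For *stable* revenues, whose marginals change slowly, we find the optimal guarantee for every concave cost. In particular, the coefficient $1-1/e$ of Sviridenko et al. becomes $1-e^{1/e-1}\approx0.468$.
- For all monotone DR-submodular revenues, we guarantee $\frac12\psi(g,c)$ and show that the factor $\frac12$ is optimal. We also find the optimal constant for each power cost.
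- For every lattice submodular function, we obtain a bound in terms of $\lambda$ that has no dependence on $n$ and has an optimal leading constant.

Our algorithm builds on several earlier ideas. Inserting an element while evicting others is the replacement greedy of Stan et al. (2017) for two-stage problems. The constant $(1-e^{-2})/2$ appears there, and Liu et al. (2021) add linear costs to that setting. Time-dependent objectives come from Feldman (2021) and Harshaw et al. (2019). Evaluating shrunken solutions comes from Filmus and Ward (2014); see also Ganz Rozenman et al. (2026). The new difficulty is that one insertion removes parts of many coordinates, so revenue is lost while set-up costs remain.

## 2. Problem Setting

Let $V=\{1,\dots,n\}$ and $\mathcal X=\{0,\dots,k-1\}^V$ with $k\ge2$. We write $\mathbf e_i$ for a unit vector, $\mathbf x(S)=\sum_{i\in S}x_i$, $|\mathbf x|=\mathbf x(V)$ and $[a]_+=\max\{a,0\}$. The top of the lattice is $\mathbf t=(k-1)\mathbf 1$. All objectives vanish at $\mathbf 0$. Put $\partial_i f(\mathbf x)=f(\mathbf x+\mathbf e_i)-f(\mathbf x)$. A function on $\mathcal X$ is

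**Lattice submodular** if $f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y)$;

**DR-submodular** if $\partial_if(\mathbf x)\ge\partial_if(\mathbf y)$ whenever $\mathbf x\le\mathbf y$;

**$\tau$-stable** if $\partial_if(\mathbf x)\le(1+\tau/k)\,\partial_if(\mathbf x+\mathbf e_l)$ for all $i,l$.

Each inequality is required wherever its terms are defined. Stability is a large-market condition: adding $k$ units divides any marginal by at most $e^\tau$.

### Discrete Polymatroids

Let $r:2^V\to\mathbb Z_+$ be monotone and submodular, with $r(\emptyset)=0$ and $r(\{i\})\le k-1$. It defines the polytope $\mathcal P=\{\mathbf y\ge\mathbf 0:\mathbf y(S)\le r(S)\text{ for all }S\}$ and the discrete polymatroid $\mathcal M=\mathcal P\cap\mathbb Z^V$. By Edmonds (1970), for $\mathbf q\ge\mathbf 0$ every maximal vector $\mathbf v\in\mathcal P$ below $\mathbf q$ satisfies

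$$|\mathbf q|-|\mathbf v|=\max_{A\subseteq V}\,[\mathbf q(A)-r(A)].\tag{1}$$

### Concave Costs

A *concave cost* is $c(\mathbf x)=\sum_ic_i(x_i)$, where each $c_i$ is concave and nondecreasing with $c_i(0)=0$. Between integers we interpolate $c_i$ linearly.

A *profile* is a concave nondecreasing function $C:[0,1]\to\mathbb R_+$ with $C(0)=0$, possibly with a jump at $0$. A point $\mathbf x$ *has profile* $C$ if $c(u\mathbf x)\le C(u)g(\mathbf x)$ for all $u\in[0,1]$.

**Examples:** Let $\gamma=c(\mathbf x)/g(\mathbf x)$. For a cost proportional to $\sum_ix_i^\alpha$ with $\alpha\in[0,1]$, the point $\mathbf x$ has profile $\gamma u^\alpha$. The case $\alpha=0$ means a fixed charge for each nonzero coordinate. Its profile equals $\gamma$ on $(0,1]$ and is valid for every concave cost.

## 3. Maximizing Revenue Minus Concave Cost over a Discrete Polymatroid

Given oracles for a monotone DR-submodular $g$, a concave cost $c$ and the rank function $r$, we study

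$$\max\{f(\mathbf x)=g(\mathbf x)-c(\mathbf x):\mathbf x\in\mathcal M\}.\tag{2}$$

The GME is too weak a relaxation of (2). Take $k=3$, $g(\mathbf x)=|\mathbf x|$, unit fixed charges, and $r(S)=|S|+1$ for $S\ne\emptyset$. The optimum is $1$. The GME may put probability $\frac12$ on level $2$ in every coordinate, which has value $n/2$. Matroid matching has a similar gap (Lee et al., 2013).

We therefore work with feasible points and charge their actual cost. We first extend $g$ to real vectors, then give the algorithm, and then prove hardness. Finally, we apply the results to arbitrary lattice submodular functions.

### 3.1. A Continuous Extension and its Properties

Extend $g$ to $\mathbb Z_+^V$ by $g(\mathbf x)=g(\mathbf x\wedge\mathbf t)$. This preserves monotonicity and DR. Following Soma and Yoshida (2018), let $G(\mathbf y)=\mathbb E\,g(\lfloor\mathbf y+\boldsymbol\xi\rfloor)$, where $\boldsymbol\xi$ is uniform on $[0,1)^V$.

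**Proposition 1.** *For $\mathbf 0\le\mathbf y\le\mathbf y'$, $s\ge0$ and $a\in[0,1]$,*

$$G(\mathbf y+as\mathbf e_i)-G(\mathbf y)\ \ge\ a\,[G(\mathbf y'+s\mathbf e_i)-G(\mathbf y')]\ \ge\ 0.\tag{3}$$

*Any $\mathbf y\in\mathcal P$ can be rounded in polynomial time to a random $\mathbf X\in\mathcal M$ with $\mathbb Ef(\mathbf X)\ge G(\mathbf y)-c(\mathbf y)$.*

### 3.2. Inserting and Displacing

**Making room:** Fix $\mathbf y\in\mathcal P$ and prices $\mathbf w\in\mathbb R^V$. For $o\in V$ and an integer $0\le\ell\le r(\{o\})$, start from $\ell\mathbf e_o$. Visit all coordinates in order of decreasing $w_i$, and add as much of $y_i\mathbf e_i$ as $\mathcal P$ permits. Let $\mathbf z(o,\ell)$ be the part of $\mathbf y$ that is left out. Then $\mathbf y-\mathbf z(o,\ell)+\ell\mathbf e_o\in\mathcal P$, and computing $\mathbf z(o,\ell)$ takes $n$ submodular minimizations.

The next statement is a weighted form of the block exchange property of Greene and Magnanti (1975).

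**Proposition 2.** *We have $|\mathbf z(o,\ell)|\le\ell$. For every $\mathbf x\in\mathcal M$,*
$$\sum_{o\in V}\mathbf w\cdot\mathbf z(o,x_o)\le\sum_i[w_i]_+\,y_i .$$

**The potential:** The current solution will be partly displaced later, so we evaluate shrunken copies of it. Let $h>0$ be a small step size and $\delta\in(0,1]$ a move size. With $t$ steps remaining, define

$$b_t=(1-h\delta)^t,\qquad \Psi_t(\mathbf y)=\sum_{j=0}^tp_{t,j}\,G(\theta^j\mathbf y),\qquad \Phi_t(\mathbf y)=\Psi_t(\mathbf y)-c(b_t\mathbf y).$$

Here $\theta^0=1$, $p_{0,0}=1$, and $p_{t,j}=0$ for $j\notin\{0,\dots,t\}$. Thus $\Phi_0=G-c$. We use two settings of the remaining parameters, which include a price multiplier $\nu$.

**(a) General revenue.** Take any rational $\delta\in(0,1]$, $\theta=1-\delta$, $\nu=1$ and
$$p_{t+1,j}=(1-h-h\delta\theta^j)\,p_{t,j}+h\,p_{t,j-1}.$$

**(b) $\tau$-stable revenue, $\tau\le\frac12$.** Take $\delta=1$, $\theta=1-h$, $\nu=(1+2\tau)/h$, $p_{t,j}=0$ for $j\ne t$, and
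$$p_{t,t}=\prod_{l=0}^{t-1}\Big(1-\frac{h(2\tau+b_l)}{1-h}\Big).$$

**The prices:** Let $\mathbf v^i=\theta\mathbf y+(1-\theta)\sum_{l\le i}y_l\mathbf e_l$ and $\Delta_i=\Psi_t(\mathbf v^i)-\Psi_t(\mathbf v^{i-1})$. With $c_i'$ the right derivative and $0/0=0$, set

$$w_i=\nu\,\Delta_i/y_i-\delta b_t\,c_i'(b_{t+1}y_i).\tag{4}$$

> **Algorithm 1** Greedy Displacement
>
> **Input:** $g$, $c$, $\mathcal M$, number of steps $T$
>
> 1. Set $\mathbf y\leftarrow\mathbf 0$.
> 2. For $t=T-1,\dots,0$:
>    - Compute $\mathbf w$ by (4).
>    - Form the candidates $\mathbf y$, all $\mathbf y-\delta y_i\mathbf e_i$, and all $\mathbf y-\delta\mathbf z(o,\ell)+\delta\ell\mathbf e_o$.
>    - Replace $\mathbf y$ by a candidate that maximizes $\Phi_t$.
>
> **Output:** the rounding of $\mathbf y$ from Proposition 1

All candidates lie in $\mathcal P$ by convexity. We run the algorithm for polynomially many parameter values and keep the best output.

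**Theorem 1.** *Let $\varepsilon\in(0,1)$. In time polynomial in $n$, $k$, $1/\delta$ and $1/\varepsilon$, one can find a random $\mathbf X\in\mathcal M$ such that, for every $\mathbf x\in\mathcal M$,*

$$\mathbb Ef(\mathbf X)\ \ge\ \int_0^1\Big[K(u)\,g(\mathbf x)-\frac{c(\delta u\mathbf x)}{\delta u}\Big]_+du\ -\ \varepsilon g(\mathbf x).\tag{5}$$

*In setting (a), $K(u)=\exp(-\int_u^1v^{-\delta}dv)$. If also $\delta=1$, then $K(u)=u$ and the algorithm is deterministic. In setting (b), $K(u)=u^{2\tau}e^{u-1}$.*

Appendix A proves this theorem and both propositions.

### 3.3. The Optimal Guarantee

For a profile $C$, define

$$A(C)=\int_0^1\Big[u-\frac{C(u)}u\Big]_+du,\qquad B(C)=\int_0^1\Big[e^{u-1}-\frac{C(u)}u\Big]_+du .$$

Against a point with profile $C$, Theorem 1 gives $(A(C)-\varepsilon)g(\mathbf x)$ for every revenue. For a $\tau$-stable revenue it gives $(B(C)-2\tau-\varepsilon)g(\mathbf x)$, since $\int_0^1(1-u^{2\tau})\,du\le2\tau$. The value $B(C)$ cannot be improved for any profile.

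**Theorem 2.** *Fix an efficiently computable profile $C$ and constants $\tau,\varepsilon>0$. For explicit instances of (2) with $\tau$-stable $g$ and identical functions $c_i$, it is NP-hard to distinguish the following cases.*

1. *Some $\mathbf x\in\mathcal M$ has profile $C$, with $g(\mathbf x)=1$ and $c(\mathbf x)=C(1)$.*
2. *Every $\mathbf x\in\mathcal M$ has $f(\mathbf x)\le B(C)+\varepsilon$.*

The proof is in Appendix B. Its instances have polynomially bounded $k$ and satisfy $f\le1$ on $\mathcal M$. An algorithm whose expected value in case 1 is at least $B(C)+2\varepsilon$ would therefore certify that case with probability at least $\varepsilon$. Below, *optimal* means that no randomized polynomial-time algorithm achieves a better constant unless NP = RP.

Without stability, little is lost.

**Proposition 3.** *If $\gamma=C(1)\in(0,1)$, then $A(C)\ge\max\{2/e,\ 1-\frac13\ln\frac1\gamma\}\,B(C)$.*

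**Corollary 2.1.** *For $\tau$-stable revenues, one can guarantee*
$$(1-e^{1/e-1}-2\tau-\varepsilon)\,g(\mathbf x)-c(\mathbf x),$$
*and the constant $1-e^{1/e-1}$ is optimal. For all revenues, one can guarantee $(\frac{1-e^{-2}}2-\varepsilon)g(\mathbf x)-c(\mathbf x)$.*

**Corollary 2.2.** *For all revenues and every $\mathbf x\in\mathcal M$ with $f(\mathbf x)>0$, the deterministic algorithm satisfies*
$$f(\mathbf X)\ge\tfrac12\,\psi\big(g(\mathbf x),c(\mathbf x)\big)-\varepsilon g(\mathbf x).$$
*If $\alpha\in[0,1]$ and $c(u\mathbf x)\le u^\alpha c(\mathbf x)$ on $(0,1]$, which always holds for $\alpha=0$, then*
$$f(\mathbf X)\ge\frac{f(\mathbf x)^2}{(4-2\alpha)\,g(\mathbf x)}-\varepsilon g(\mathbf x).$$
*The constants $\frac12$ and $4-2\alpha$ are optimal, already for fixed charges and for power costs, respectively.*

Appendix C proves these three statements.

**Smaller moves:** When costs are low or nearly linear, a small $\delta$ is preferable. In setting (a), $0\le e^{u-1}-K(u)\le\int_u^1(v^{-\delta}-1)\,dv$. Integrating gives

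$$\int_0^1\big(e^{u-1}-K(u)\big)\,du\le\frac1{2-\delta}-\frac12\le\frac\delta2.\tag{6}$$

For linear costs, (5) therefore approaches $B(C)g(\mathbf x)$ without any stability assumption, which recovers the known optimal curve. For power costs with $\alpha>0$, it gives $(1-\frac1e-\frac\delta2-\varepsilon)g(\mathbf x)-c(\mathbf x)/(\alpha\delta^{1-\alpha})$.

### 3.4. Arbitrary Lattice Submodular Functions

Let $f$ be any lattice submodular function. Let $\lambda\ge0$ be a known upper bound on $f(\mathbf x+2\mathbf e_i)-2f(\mathbf x+\mathbf e_i)+f(\mathbf x)$. We adapt the quadratic decomposition used by McMeel and Parpas (2019) and Sahin et al. (2020). Set

$$d_i=[f(\mathbf t-\mathbf e_i)-f(\mathbf t)]_+,\qquad c^f(\mathbf x)=\sum_i\Big(d_ix_i+\frac\lambda2x_i(2k-3-x_i)\Big).$$

The increment of $c^f$ from level $j$ to level $j+1$ is $d_i+\lambda(k-2-j)$, so $c^f$ is a concave cost. The function $g=f+c^f$ is lattice submodular and concave along each coordinate, hence DR-submodular. Its smallest $i$th marginal is $\partial_ig(\mathbf t-\mathbf e_i)\ge0$, so it is monotone. Thus (2) covers every lattice submodular function.

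**Corollary 2.3.** *For every lattice submodular $f$ and every $\mathbf x\in\mathcal M$ with $f(\mathbf x)>0$, the deterministic algorithm satisfies*
$$f(\mathbf X)\ge\frac{f(\mathbf x)^2}{4\,(f(\mathbf x)+c^f(\mathbf x))}-\varepsilon\big(f(\mathbf x)+c^f(\mathbf x)\big),$$
*and the constant $4$ is optimal. For monotone $f$, one can also guarantee $(1-\frac1e-\varepsilon)f(\mathbf x)-\lambda k|\mathbf x|$.*

The proof is in Appendix C.

## 4. Application

### Bayesian Experimental Design with Repetition

The objective of Sahin et al. (2020) can be written as
$$g(\mathbf x)=\tfrac12\log\det H(\mathbf x),\qquad H(\mathbf x)=I+\sigma^{-2}\sum_ix_i\boldsymbol\phi_i\boldsymbol\phi_i^\top,$$
minus a multiple of $\sum_ix_i^\alpha$. Their experiments use $\alpha=\frac12$. In that case Corollary 2.2 guarantees $f(\mathbf x)^2/(3g(\mathbf x))-\varepsilon g(\mathbf x)$ over any discrete polymatroid. More precisely, $A(C)=\frac12-2\gamma+\frac32\gamma^{4/3}$ for $C(u)=\gamma\sqrt u$.

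*Table 1.* Guarantee and hardness bound for square-root costs, as fractions of $g(\mathbf x)$. The hardness bound concerns the class (2), not log-determinants specifically.

| cost share $\gamma$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| $A(C)$ | 0.236 | 0.0953 | 0.0221 | 0.00341 |
| $B(C)$ | 0.278 | 0.105 | 0.0231 | 0.00346 |

The revenue is stable when measurements are noisy. Let $L=\sigma^{-2}\max_i\|\boldsymbol\phi_i\|^2$. Since $H\succeq I$, we have $H(\mathbf x+\mathbf e_l)\preceq(1+L)H(\mathbf x)$. The marginal $\frac12\log(1+\sigma^{-2}\boldsymbol\phi_i^\top H^{-1}\boldsymbol\phi_i)$ therefore drops by a factor of at most $1+L$. Hence $g$ is $kL$-stable, and setting (b) applies when $kL\le\frac12$.

## 5. Conclusion

We determined the optimal guarantee for every concave cost over a discrete polymatroid when the revenue is stable. For general revenues we determined the optimal leading constants. These show that concave costs can halve the attainable profit, and they yield a sharp bound for arbitrary lattice submodular functions. One gap remains. For unstable revenues at intermediate cost levels, we locate the optimal guarantee only between $A(C)$ and $B(C)$, which differ by a factor of at most $e/2$.

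## References

Bodek, K. and Feldman, M. (2022). Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case. *arXiv:2204.03412*.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6).

Cardinal, J., Fiorini, S., and Joret, G. (2008). Tight results on minimum entropy set cover. *Algorithmica*, 51(1).

Chekuri, C., Vondrák, J., and Zenklusen, R. (2010). Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

Ene, A. and Nguyen, H. L. (2016). A reduction for optimizing lattice submodular functions with diminishing returns. *arXiv:1606.08362*.

Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM*, 45(4).

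Feige, U., Lovász, L., and Tetali, P. (2004). Approximating min sum set cover. *Algorithmica*, 40(4).

Feldman, M. (2021). Guess free maximization of submodular and linear sums. *Algorithmica*, 83(3).

Feldman, M. and Karbasi, A. (2020). Continuous submodular maximization: Beyond DR-submodularity. *arXiv:2006.11726*.

Filmus, Y. and Ward, J. (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 43(2).

Ganz Rozenman, A., Kulik, A., Schwartz, R., and Singh, M. (2026). A Poisson process for submodular maximization. *arXiv:2605.03071*.

Greene, C. and Magnanti, T. L. (1975). Some abstract pivot algorithms. *SIAM J. Appl. Math.*, 29(3).

Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. (2019). Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*.

Jin, T., Yang, Y., Yang, R., Shi, J., Huang, K., and Xiao, X. (2021). Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *Proc. VLDB Endow.*, 14(10).

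Lee, J., Sviridenko, M., and Vondrák, J. (2013). Matroid matching: The power of local search. *SIAM J. Comput.*, 42(1).

Liu, Z., Chang, H., Ma, R., Du, D., and Zhang, X. (2021). Two-stage submodular maximization problem beyond nonnegative and monotone. *Math. Struct. Comput. Sci.*

McMeel, C. and Parpas, P. (2019). Majorisation-minimisation algorithms for minimising the difference between lattice submodular functions. *arXiv:1905.13492*.

Mitra, S., Feldman, M., and Karbasi, A. (2021). Submodular + concave. *arXiv:2106.04769*.

Niazadeh, R., Roughgarden, T., and Wang, J. R. (2018). Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. In *NeurIPS*.

Sahin, A., Buhmann, J., and Krause, A. (2020). Constrained maximization of lattice submodular functions. In *ICML Workshop on Negative Dependence and Submodularity for ML*.

Soma, T., Kakimura, N., Inaba, K., and Kawarabayashi, K. (2014). Optimal budget allocation: Theoretical guarantee and efficient algorithm. In *ICML*.

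Soma, T. and Yoshida, Y. (2018). Maximizing monotone submodular functions over the integer lattice. *Math. Program.*, 172.

Stan, S., Zadimoghaddam, M., Krause, A., and Karbasi, A. (2017). Probabilistic submodular maximization in sub-linear time. In *ICML*.

Sviridenko, M., Vondrák, J., and Ward, J. (2017). Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 42(4).

## Appendix A. Analysis of the Algorithm

### A.1. Proof of Proposition 1

The function $G$ is continuous and piecewise linear in each coordinate. Its right derivative in coordinate $i$ is $\mathbb E\,\partial_ig(\mathbf R)$, where $R_i=\lfloor y_i\rfloor$ and $R_l=\lfloor y_l+\xi_l\rfloor$ for $l\ne i$. This derivative is nonnegative and nonincreasing in $\mathbf y$. Integrating it gives (3).

The rounding is that of Soma and Yoshida (2018). The sets $S$ with $\lfloor\mathbf y\rfloor+\mathbf 1_S\in\mathcal P$ form a matroid whose polytope contains $\mathbf y-\lfloor\mathbf y\rfloor$. At that point, the multilinear extension of $S\mapsto g(\lfloor\mathbf y\rfloor+\mathbf 1_S)$ equals $G(\mathbf y)$. Randomized pipage or swap rounding returns an independent set with the prescribed marginals, whose expected value is at least the multilinear extension (Calinescu et al., 2011; Chekuri et al., 2010). The expected cost is $c(\mathbf y)$, because $c$ is affine on each unit cube. ∎

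### A.2. Proof of Proposition 2

Let $S$ be a prefix of the visiting order, and put $\pi(A)=\mathbf y(A\cap S)-r(A)\le0$. After $S$ has been visited, the constructed vector is maximal in $\mathcal P$ below $\ell\mathbf e_o+\sum_{i\in S}y_i\mathbf e_i$. By (1),

$$\mathbf z(o,\ell)(S)=\max_A\,[\ell\cdot\mathbb 1\{o\in A\}+\pi(A)]\le\ell.\tag{7}$$

Taking $S=V$ proves the first claim.

The function $\pi$ is supermodular and nonpositive, so $\pi(A\cup A')\ge\pi(A)+\pi(A')$. For each $o$ with $\mathbf z(o,x_o)(S)>0$, choose a maximizer $A_o$ in (7). It must contain $o$. If $A$ is the union of these sets, then
$$\sum_o\mathbf z(o,x_o)(S)\le\mathbf x(A)+\pi(A)\le\mathbf y(S),$$
where the last step uses $\mathbf x(A)\le r(A)$.

Apply this to $S=\{i:w_i>s\}$ and integrate over $s>0$. This gives $\sum_o\sum_i[w_i]_+z_i(o,x_o)\le\sum_i[w_i]_+y_i$, which implies the second claim. ∎

### A.3. Proof of Theorem 1

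Fix $\mathbf x\in\mathcal M$. Let $h=1/\lceil40n/\varepsilon\rceil$, $\eta=h\delta$ and $a_t=\sum_jp_{t,j}\theta^j$. In both settings $p_{t,j}\ge0$ and $\sum_jp_{t,j}\le1$. In particular, $\Psi_t$ satisfies (3). Until the last part of the proof, we assume exact access to $G$.

**Lemma 1.** *In both settings, for $\mathbf y\in\mathcal P$ and $\mathbf 0\le\mathbf z\le\mathbf y$ with $|\mathbf z|\le k-1$,*

$$\Psi_t(\mathbf y-\delta\mathbf z)\ge\Psi_t(\mathbf y)-\nu\sum_i\frac{z_i}{y_i}\Delta_i,\tag{8}$$

$$\Psi_{t+1}(\mathbf y)\le\Psi_t(\mathbf y)-h\nu\,[\Psi_t(\mathbf y)-\Psi_t(\theta\mathbf y)]-\eta\sum_jp_{t,j}\theta^jG(\theta^j\mathbf y),\tag{9}$$

$$a_t\ge(1-10\eta^2)^t\,b_tK(b_t).\tag{10}$$

*Proof in setting (a).* Move from $\theta\mathbf y$ to $\mathbf y-\delta\mathbf z$ by raising coordinates $1,\dots,n$ in turn. The $i$th move has length $\delta(y_i-z_i)$ and starts at a point below $\mathbf v^{i-1}$. By (3), it gains at least $(1-z_i/y_i)\Delta_i$. Since $\sum_i\Delta_i=\Psi_t(\mathbf y)-\Psi_t(\theta\mathbf y)$, this proves (8). The recursion for $p_{t,j}$ makes (9) an equality.

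For (10), put $M_t^{(s)}=\sum_jp_{t,j}\theta^{sj}$, so that $a_t=M_t^{(1)}$. The recursion gives
$$M^{(s)}_{t+1}=(1-h+h\theta^s)M_t^{(s)}-\eta M_t^{(s+1)}.$$
Let $m_t=M_t^{(2)}/a_t\in[0,1]$. By Cauchy–Schwarz, $M_t^{(3)}\ge m_tM_t^{(2)}$. Hence
$$a_{t+1}=a_t(1-\eta-\eta m_t),\qquad M^{(2)}_{t+1}\le M_t^{(2)}(1-\eta-\eta m_t-\eta\theta).$$
It follows that $m_{t+1}\le(1-\eta\theta)m_t$. For $\theta>0$, the inequality $(1-\eta)^\theta\le1-\eta\theta$ yields
$$\eta\sum_{l<t}m_l\le\frac{1-(1-\eta\theta)^t}{\theta}\le\frac{1-b_t^\theta}{\theta}=-\ln K(b_t).$$
For $\theta=0$, the same bound follows from $\eta t\le-\ln b_t$.

Finally, $\frac12\le(1-\eta)e^{-\eta m_l}\le1-\eta-\eta m_l+\frac32\eta^2$. Therefore $1-\eta-\eta m_l\ge(1-3\eta^2)(1-\eta)e^{-\eta m_l}$. Multiplying over $l<t$ proves (10).

*Proof in setting (b).* For $\mathbf v\in[0,k-1]^V$ with $v_i>0$, let $D_i(\mathbf v)$ be the left derivative of $G$ in coordinate $i$. It is nonincreasing in $\mathbf v$.

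Along a coordinate $l\ne i$, the function $D_i$ is continuous and linear on unit intervals. By stability, its decrease over such an interval is at most $\tau/k$ times its value at the right end. Its slope is therefore at least $-(\tau/k)D_i$. Along coordinate $i$ it is piecewise constant, and it is divided by at most $1+\tau/k$ at each integer. Thus, for $\mathbf v\le\mathbf v'$ in the box,
$$D_i(\mathbf v)\le e^{(\tau/k)(|\mathbf v'-\mathbf v|+1)}D_i(\mathbf v').$$

Integrate along an increasing axis-parallel path from $b_t(\mathbf y-\mathbf z)$ to $b_t\mathbf y$. Since $|\mathbf z|\le k-1$,
$$\Psi_t(\mathbf y)-\Psi_t(\mathbf y-\mathbf z)\le e^\tau p_{t,t}\,b_t\sum_{i:y_i>0}z_iD_i(b_t\mathbf y).$$
We also have $\Delta_i\ge p_{t,t}\,b_t\,h\,y_iD_i(b_t\mathbf y)$ and $e^\tau\le1+2\tau$. This proves (8).

Put $G_0=G(b_t\mathbf y)$ and $G_1=G(b_{t+1}\mathbf y)$. Summing (3) over the coordinates gives $G_1\ge(1-h)G_0$. The right side of (9) equals
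$$p_{t,t}\,[G_1-2\tau(G_0-G_1)-hb_tG_0]\ \ge\ p_{t,t}\Big(1-\frac{h(2\tau+b_t)}{1-h}\Big)G_1=\Psi_{t+1}(\mathbf y).$$

For (10), let $s=h(2\tau+b_l)\le2h$. Then $1-s/(1-h)\ge e^{-s}-5h^2\ge(1-10h^2)e^{-s}$. Multiply over $l<t$, and use $a_t=b_tp_{t,t}$, $h\sum_{l<t}b_l=1-b_t$ and $e^{-ht}\ge b_t$. ∎

**Lemma 2.** *If iteration $t$ moves from $\mathbf y$ to $\mathbf y'$, then*
$$\Phi_t(\mathbf y')\ge\Phi_{t+1}(\mathbf y)+\eta\,a_t\,g(\mathbf x)-h\,c(\delta b_t\mathbf x).$$

*Proof.* We bound the expected potential of a random candidate, drawn as follows.

- For each $o\in V$, with probability $h$, take $\mathbf y-\delta\mathbf Z+\delta x_o\mathbf e_o$ with $\mathbf Z=\mathbf z(o,x_o)$.
- For each $i$ with $w_i<0$, with probability $h$, take $\mathbf y-\delta\mathbf Z$ with $\mathbf Z=y_i\mathbf e_i$.
- Otherwise take $\mathbf y$, and put $\mathbf Z=\mathbf 0$.

This is a distribution because $2nh\le1$. By Proposition 2, $|\mathbf Z|\le k-1$ and

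$$\mathbb E[\mathbf w\cdot\mathbf Z]\le h\,\mathbf w\cdot\mathbf y.\tag{11}$$

*Removal.* The tangent to $c$ at $b_{t+1}\mathbf y$ gives
$$c(b_t(\mathbf y-\delta\mathbf Z))\le c(b_{t+1}\mathbf y)+\delta b_t\sum_ic_i'(b_{t+1}y_i)(hy_i-Z_i).$$
Combining this with (8) and (4), we get

$$\Phi_t(\mathbf y-\delta\mathbf Z)\ge\Psi_t(\mathbf y)-h\nu[\Psi_t(\mathbf y)-\Psi_t(\theta\mathbf y)]-c(b_{t+1}\mathbf y)+\mathbf w\cdot(h\mathbf y-\mathbf Z).\tag{12}$$

By (11), the last term has nonnegative expectation.

*Insertion.* By subadditivity, adding $\delta x_o\mathbf e_o$ raises the cost term by at most $c_o(\delta b_tx_o)$. By (3), it raises $\Psi_t$ by at least
$$\sum_jp_{t,j}\,\delta\theta^j\,[G(\theta^j\mathbf y+x_o\mathbf e_o)-G(\theta^j\mathbf y)].$$
Again by (3), the brackets summed over $o$ are at least $G(\theta^j\mathbf y+\mathbf x)-G(\theta^j\mathbf y)\ge g(\mathbf x)-G(\theta^j\mathbf y)$. The expected gain from insertion is therefore at least
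$$\eta a_tg(\mathbf x)-\eta\sum_jp_{t,j}\theta^jG(\theta^j\mathbf y)-h\,c(\delta b_t\mathbf x).$$
Add this to the expectation of (12) and apply (9). The best candidate is at least as good as the average. ∎

**Summing the steps:** Let $\varphi(u)=K(u)g(\mathbf x)-c(\delta u\mathbf x)/(\delta u)$. This function is nondecreasing and at most $g(\mathbf x)$. We have $\Phi_T(\mathbf 0)=0$, $b_t-b_{t+1}=\eta b_t$ and $\sum_{t\ge0}tb_t\le\eta^{-2}$. By (10), $a_t\ge b_tK(b_t)-10\eta^2tb_t$. Lemma 2 now shows that the final point satisfies
$$G(\mathbf y)-c(\mathbf y)\ge\sum_{t<T}(b_t-b_{t+1})\,\varphi(b_t)-10\eta\,g(\mathbf x).$$

Run the algorithm for every $T$ from $0$ to $T_{\max}=\lceil\eta^{-1}\ln(4/\varepsilon)\rceil$. Consider the least such $T$ with $\varphi(b_T)\le0$, or $T=T_{\max}$ if there is none. By monotonicity of $\varphi$, the sum is at least $\int_{b_T}^1[\varphi]_+$. The omitted integral is either zero or at most $b_{T_{\max}}g(\mathbf x)\le\frac\varepsilon4g(\mathbf x)$. Since $10\eta\le\varepsilon/4$, Proposition 1 gives (5) with $\varepsilon/2$ in place of $\varepsilon$.

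**Implementation:** By (7), the common denominator of $\mathbf y$ grows by at most the denominator of $\delta$ in each step, so bit lengths stay polynomial. In setting (a) with $\delta=1$, all points are integral and $\Psi_t=(1-2h)^tg$ on them. Neither sampling nor rounding is then needed.

Otherwise we estimate $G$ by sampling. We may assume $g(\mathbf x)>0$, since the run with $T=0$ returns value $0$. For each positive value $\Gamma$ of the form $g(\ell\mathbf e_i)$, cap every coordinate $i$ at the largest $\ell$ with $g(\ell\mathbf e_i)\le\Gamma$. Run the procedure on the capped polymatroid. For $\Gamma=\max_ig(x_i\mathbf e_i)\le g(\mathbf x)$, the point $\mathbf x$ remains feasible and every sample lies in $[0,n\Gamma]$.

Let $\omega=\varepsilon\Gamma/(24n\nu T_{\max})$. By Hoeffding's inequality, polynomially many fresh samples make all estimates of $\Psi_t$ in a run accurate to within $\omega$, with probability at least $1-\varepsilon/4$. On this event, the estimated prices $\tilde{\mathbf w}$ satisfy $|(\tilde{\mathbf w}-\mathbf w)\cdot\mathbf z|\le2n\nu\omega$ for all $\mathbf 0\le\mathbf z\le\mathbf y$.

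Define the random candidate of Lemma 2 using $\tilde{\mathbf w}$. Then (11) holds up to $4n\nu\omega$, and choosing the best candidate loses at most $2\omega$ more. The total loss is at most $6n\nu\omega T_{\max}\le\frac\varepsilon4g(\mathbf x)$. The best output over all runs is nonnegative, and the target bound is at most $g(\mathbf x)$. The failure event therefore costs at most a further $\frac\varepsilon4g(\mathbf x)$. ∎

## Appendix B. Proof of Theorem 2

We use the theorem of Feige (1998) in the form given by Feige et al. (2004). Fix constants $s_0,\zeta'>0$. Given sets $U_1,\dots,U_n$ of equal size $D$ in a universe $U$ of size $mD$, it is NP-hard to distinguish between the following cases.

- **Yes:** some $m$ of the sets cover $U$.
- **No:** for every $j\le s_0m$, any $j$ sets cover at most a fraction $1-(1-1/m)^j+\zeta'$ of $U$.

Assume $\varepsilon<1$. Put $\zeta=\varepsilon/3$, $\zeta'=\zeta/2$ and $s_0=\ln(1/\zeta)$. We may assume $m\ge2/\zeta$, since bounded $m$ allows exhaustive search. Let $r_0(S)=|\bigcup_{i\in S}U_i|$. Because $(1-1/m)^j\ge e^{-j/m}-1/m$, the No case gives

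$$r_0(S)\le mD\,(1-e^{-|S|/m}+\zeta)\qquad\text{for all }S.\tag{13}$$

For $|S|>s_0m$ this holds trivially, as the right side is at least $mD$.

**The instance:** The same set system defines both the constraint and the revenue. Let $k=D+1$ and $N=\lceil2/(\zeta\tau)\rceil$. The coordinates are pairs $(i,l)$ with $i\le n$ and $l\le N$. The polymatroid is the direct sum of $N$ copies of $r_0$, one for each $l$. Define

$$v_{i,l}=\frac{x_{i,l}}D,\qquad\bar v_i=\frac1N\sum_lv_{i,l},\qquad\mu=\frac1m\sum_i\bar v_i,$$

$$g(\mathbf x)=\frac{1-\zeta}{mD}\sum_{e\in U}\Big(1-\prod_{i:\,e\in U_i}(1-\bar v_i)\Big)+\zeta\mu,\qquad c(\mathbf x)=\frac1{Nm}\sum_{i,l}C(v_{i,l}).$$

The function $g$ is monotone, DR-submodular and linear in each coordinate. Each marginal is at least $\zeta/(NmD)$, and one extra unit lowers it by at most $1/(N^2mD^2)$. The ratio of these two quantities is $1/(\zeta ND)\le\tau/k$, so $g$ is $\tau$-stable. On $\mathcal M$ we have $\mu\le1$ and $g\le1$.

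**Yes case:** The $m$ covering sets are disjoint. Give all their copies level $D$. This point is feasible, with revenue $1$ and cost $C(1)$. It has profile $C$, because the linear interpolation of a concave function lies below that function.

**No case:** Let $\mathbf x\in\mathcal M$. Let $R$ contain each $i$ independently with probability $\bar v_i$. By (13) and Jensen's inequality,

$$g(\mathbf x)\le\frac{\mathbb E\,r_0(R)}{mD}+\zeta\le1-e^{-\mu}+2\zeta.\tag{14}$$

Next we bound how much mass can sit at high levels. A similar step occurs for minimum entropy set cover (Cardinal et al., 2008). Fix $l$ and $a\in[0,1]$. Let $S=\{i:v_{i,l}>a\}$ and $s=|S|/m$. Feasibility and (13) give
$$\frac1m\sum_i[v_{i,l}-a]_+\le\int_0^s(e^{-t}-a)\,dt+\zeta\le\int_0^1[u-a]_+\frac{du}u+\zeta.$$
Every convex, nondecreasing, $1$-Lipschitz $\chi$ on $[0,1]$ with $\chi(0)=0$ is a nonnegative mixture of the functions $[u-a]_+$, with total weight at most one. Hence

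$$\frac1{Nm}\sum_{i,l}\chi(v_{i,l})\le\int_0^1\chi(u)\frac{du}u+\zeta.\tag{15}$$

The function $\kappa(u)=C(u)/u$ is nonincreasing. Let $u_0=\inf\{u\in(0,1]:\kappa(u)\le e^{u-1}\}$, with $u_0=1$ if this set is empty. Put $\beta=e^{u_0-1}$. Then $\kappa\ge\beta$ on $(0,u_0)$ and $\kappa\le\beta$ on $(u_0,1]$. Moreover,

$$B(C)=1-\beta-\int_{u_0}^1\kappa(u)\,du.\tag{16}$$

The tangent at $\mu=1-u_0$ gives $1-e^{-\mu}\le1-\beta-\beta(1-u_0)+\beta\mu$. Take $\chi(u)=[\beta u-C(u)]_+$. This function is convex, nonnegative and zero at $0$, so it is nondecreasing. It is $1$-Lipschitz because $C$ is nondecreasing and $\beta\le1$. By (14) and (15),
$$f(\mathbf x)\le1-\beta-\beta(1-u_0)+\int_{u_0}^1(\beta-\kappa(u))\,du+3\zeta=B(C)+\varepsilon.\qquad∎$$

## Appendix C. Remaining Proofs

**Proposition 3.** Use the notation of (16) and put $\mu=1-u_0$. Since $\gamma<1$ and $C$ is continuous at $1$, we have $\mu>0$. Also $e^{-\mu}=\beta\ge\kappa(1)=\gamma$, so $\mu\le\min\{1,\ln(1/\gamma)\}$. Let
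$$q=\frac{2(\mu-1+e^{-\mu})}{\mu^2}=2\int_0^1(1-v)e^{-\mu v}\,dv.$$
The integral form shows that $\max\{2/e,\,1-\mu/3\}\le q\le1$. Since $\kappa(1-s)$ is nondecreasing in $s$,
$$A(C)\ge\int_0^{q\mu}\big(1-s-\kappa(1-s)\big)ds\ge q\Big(\mu-\frac{q\mu^2}2-\int_0^\mu\kappa(1-s)\,ds\Big)=qB(C).\qquad∎$$

**Corollary 2.1.** Take $\delta=1$, restrict the integral in (5) to $[1/e,1]$, and use $c(u\mathbf x)\le c(\mathbf x)$. This gives both guarantees. For optimality, apply Theorem 2 to the fixed charge $\gamma=e^{1/e-2}$. Then $u_0=1/e$, and (16) gives $B(C)=1-e^{1/e-1}-\gamma$. ∎

**Corollary 2.2.** Let $a(\gamma)=A(C)$ for $C(u)=\gamma u^\alpha$. The integrand is positive exactly for $u>u_1=\gamma^{1/(2-\alpha)}$. For $\alpha=0$,
$$a(\gamma)=\int_{\sqrt\gamma}^1(u-\gamma/u)\,du=\tfrac12\psi(1,\gamma).$$
For every $\alpha\in[0,1]$, we have $a(1)=a'(1)=0$ and
$$a''(\gamma)=\frac{u_1^{2\alpha-2}}{2-\alpha}\ge\frac1{2-\alpha}.$$
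Thus $a(\gamma)\ge(1-\gamma)^2/(4-2\alpha)$, and the ratio of the two sides tends to one as $\gamma\to1$. Taking $\gamma=c(\mathbf x)/g(\mathbf x)$ proves both guarantees.

By Proposition 3, $B(C)/A(C)\to1$ as $\gamma\to1$. A better constant in either guarantee would therefore exceed $B(C)$ for some fixed $\gamma<1$, contrary to Theorem 2. The instances of that theorem have fixed charges or power costs for these profiles. ∎

**Corollary 2.3.** The first bound is Corollary 2.2 with $\alpha=0$ and $g=f+c^f$. For monotone $f$, all $d_i$ vanish, so $c^f(s\mathbf x)/s\le\lambda k|\mathbf x|$ for $s\in(0,1]$. The second bound follows from (5), (6) and $g\ge f$, using move size $\varepsilon$ and accuracy $\varepsilon/2$.

For optimality, apply Theorem 2 to $C(u)=\gamma(2u-u^2)$. In its instances the revenue is linear in each coordinate, so $\lambda=2\gamma/(NmD^2)$ is valid. The last cost increment is $\lambda/2$, so each $d_i$ is at most $\lambda/2$. At the point from the Yes case, $f(\mathbf x)=1-\gamma$ and $c^f(\mathbf x)\le Nm\lambda D^2/2=\gamma$. Hence
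$$\frac{f(\mathbf x)^2}{f(\mathbf x)+c^f(\mathbf x)}\ge(1-\gamma)^2.$$
On the other hand, $A(C)=(1-\gamma)^2/(2+2\gamma)$. By Proposition 3, $B(C)=(\frac14+o(1))(1-\gamma)^2$ as $\gamma\to1$. Replacing $4$ by a smaller constant would thus contradict Theorem 2. ∎
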